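\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\eps{\epsilon}
\def\B{\mathbb{B}}
\def\reals{\mathbb{R}}
\def\cC{\mathcal{C}}
\def\cK{\mathcal{K}}
\def\cP{\mathcal{P}}
\def\E{\operatorname{\bf E}}
\def\KL{\operatorname{KL}}
\def\cone{\operatorname{cone}}

\begin{document}

\title{The limits of online optimization in the bandit setting:\\
gradient descent without a gradient is universal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Which cost functions can be optimized online when only one function value is seen per round? Flaxman, Kalai and McMahan showed that convex costs can. In $d$ dimensions their one-point gradient descent has regret $O(dn^{5/6})$ after $n$ rounds. Call a class of Lipschitz costs \emph{tractable} if some algorithm, with any running time, has regret $\mathrm{poly}(d)\,n^{1-\Omega(1)}$ on it.

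We find all tractable classes, assuming only that a class is closed under renaming variables and adding constants. Over convex feasible sets there are two kinds. Either every member is convex, or there is a $k$ such that every member is a sum of functions of $k$ variables. Over the cube, for classes that are also closed under fixing variables and zooming in, the only further kinds are submodular and monotone. In every case one-point gradient descent succeeds on a convex relaxation. Thus it works whenever any algorithm does.

For cones of functions closed under affine changes of variables, the gap is exponential. Such a cone either has regret $\tilde O(\mathrm{poly}(d)\sqrt n)$, or needs $2^{\Omega(d)}$ high-precision evaluations to minimize a single fixed member over the ball.
\end{abstract}

\section{Introduction}

Three kinds of structure are known to let one minimize a changing function of many variables while seeing one value of it per round.
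\begin{enumerate}
\item Convex: Flaxman, Kalai and McMahan \cite{FKM} and Kleinberg \cite{K} estimate a gradient from one evaluation and pass it to Zinkevich's online gradient descent \cite{Z}.

\item Bounded order: Each cost is a sum of terms involving at most $k$ variables, such as a polynomial of degree $k$. On a grid these costs are linear in a short list of features, so algorithms for linear bandits \cite{AK,MB} apply.

\item Submodular: Each cost satisfies $c(x\wedge y)+c(x\vee y)\le c(x)+c(y)$ on a cube. Such a cost may have many local minima, but it has a convex extension \cite{Bach,HK}.
\end{enumerate}
One might expect this list to keep growing. If the whole cost function is revealed after each round, no structure is needed at all: exponential weights on a fine grid has regret about $\sqrt{dn\log n}$ for arbitrary bounded Lipschitz costs. We show that with bandit feedback, under mild symmetry assumptions, the list is already complete.

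For an example, take the advertiser of \cite{FKM}, who splits a weekly budget among $d$ channels and whose profit is assumed concave. Suppose the response to advertising is S-shaped instead, so that the profit in week $t$ is $\phi(w_t\cdot x+b_t)$ plus an unknown constant, with $\phi$ the logistic curve. This family has only $d+2$ parameters, and it looks far simpler than the family of all concave functions. Yet over convex budget sets no algorithm has regret $\mathrm{poly}(d)\,n^{1-\Omega(1)}$ for it. The same holds for every $\phi$ that is neither concave nor a polynomial.

\subsection{A switch from one non-convex function}

Suppose $f$ is not convex. Then on some segment $a+tv$, $|t|\le 1$, it lies strictly above its chord, except at the ends. Hence
$$f(a+tv)+f(a-tv)$$
is minimized exactly at $t=1$ and $t=-1$. Two copies of $f$ have turned a continuous variable into a two-way \emph{switch}. The switch is flipped by exchanging the two sets of variables, so an adversary can flip it just by renaming them.

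Now suppose some other function in the class makes $k$ variables interact. The adversary chooses a secret position for each of many switches. In each round it applies that function to $k$ random switches, after flipping them at random, with the parity of the flips biased toward the secret. On average the secret positions are better by a constant. But one evaluation carries only $O(d^{-k})$ information about them. If $k$ can be arbitrarily large, no polynomial number of rounds is enough.

\subsection{Guarantees and analysis outline}

A \emph{class} $\cC$ consists of a set $\cC_d$ of locally Lipschitz functions $\reals^d\to\reals$ for each $d\ge1$. We make one standing assumption. If $f\in\cC_m$, the indices $i_1,\dots,i_m\le d$ are distinct, and $b\in\reals$, then
\begin{equation}\label{eq:rename}
x\mapsto f(x_{i_1},\dots,x_{i_m})+b\quad\text{belongs to }\cC_d .
\end{equation}
The class need not be closed under sums, scaling or limits.

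We use the model of \cite{FKM}. The algorithm knows a compact convex set $S\subseteq[-R,R]^d$ that contains a translate of $[-r,r]^d$, where $r\le1\le R$. An oblivious adversary fixes $c_1,\dots,c_n\in\cC_d$. These are \emph{$L$-regular}, meaning that on $[-R,R]^d$ they are bounded by $L$ in absolute value and $L$-Lipschitz in the maximum norm. In round $t$ the algorithm picks $x_t\in S$ and sees $c_t(x_t)$ exactly. The class is \emph{tractable} if there is a constant $a\ge1$ such that, for all $d,S,r,R,L,n$, some randomized algorithm guarantees
\begin{equation}\label{eq:tract}
\E\bigg[\sum_{t=1}^n c_t(x_t)\bigg]-\min_{x\in S}\sum_{t=1}^n c_t(x)\le aL\,(dR/r)^a\,n^{1-1/a}.
\end{equation}
It is \emph{tractable on cubes} if this holds for $S=[-1,1]^d$ and $r=R=1$.

Theorem \ref{thm:convex} states that
$$\cC\text{ is tractable}\iff\cC\text{ is convex or has bounded order}.$$
In particular, the convex functions are a maximal tractable class. The result of \cite{FKM} cannot be extended to even one more function and its renamings, by any algorithm or at any polynomial rate.

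The hard feasible sets in Theorem \ref{thm:convex} depend on the class. Theorem \ref{thm:cube} fixes the set. For classes that are also closed under fixing variables and zooming in,
$$\cC\text{ is tractable on cubes}\iff
\begin{array}{l}\cC\text{ is convex, submodular or monotone,}\\ \text{or has bounded order.}\end{array}$$
In both theorems the bound (\ref{eq:tract}) is achieved by the algorithm of \cite{FKM}, run on a convex relaxation. This is the sense in which that algorithm is universal. We do not claim that it attains the best exponent.

Both lower bounds come from the planting argument of Section \ref{sec:hide}. On a cube the feasible set cannot hold the variables to a segment, so we build the switch from the Hessians of the class. Submodularity and monotonicity turn out to be the only new ways for that construction to fail.

These lower bounds are superpolynomial. Section \ref{sec:reshape} proves exponential ones, by a different argument, for cones that are closed under affine changes of variables. Unless such a cone is convex or consists of polynomials of bounded degree, there is a $q$ such that its regret on the ball is
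$$\Omega\Big(d^{-q}\,n^{1-\frac{q}{2q+d-1}}\Big)\qquad\text{for all }d\ge2,$$
even for one fixed bounded function observed with noise (Theorem \ref{thm:affine}). The exponent of $n$ exceeds $1/2$ already in the plane, and it tends to $1$ as $d$ grows.

\subsection{Related work}

Most work since \cite{FKM} has kept the class fixed and improved the rate. For convex costs, Bubeck, Lee and Eldan \cite{BLE} gave an efficient algorithm with regret $\tilde O(\mathrm{poly}(d)\sqrt n)$. Recent bounds are $\tilde O(d^{3/2}\sqrt n)$ from above \cite{BJLR} and $\Omega(d^{4/3}\sqrt n)$ from below \cite{RH}. Running a convex bandit algorithm on the extension of a submodular function is standard \cite[Chapter 13]{L}, as is treating low-order functions as linear in their features. So our upper bounds use known ideas. What is new is that there are no other cases.

Foster, Rakhlin, Sekhari and Sridharan \cite{FRSS} and Hanneke and Wang \cite{HW} characterize adversarial bandit learning for abstract classes. Their criteria are numerical quantities that must be worked out for each class, and they do not say which classes of functions on $\reals^d$ pass the test. We use the principle, central to \cite{FRSS}, that an adversary can simulate any mixture of members.

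The closest result is that of Chen, Han and Wang \cite{CHW}. They consider rewards $g(\sum_{i\in I}v_i)$ on subsets $I$ of a fixed size, and show that the minimax regret is decided by whether the link $g$ is a polynomial of low degree. Their actions are discrete, so convexity and submodularity do not appear as alternatives. We treat arbitrary classes over continuous domains.

Our statements are modeled on dichotomies for constraint satisfaction. Thapper and \v{Z}ivn\'y \cite{TZ} prove that a finite-valued constraint language on a finite domain is either solved by one linear relaxation or is NP-hard. Our switch is an analogue of their condition for encoding Max-Cut. Bodirsky, Mamino and Viola \cite{BMV} prove that submodularity is maximal, in the same computational sense, among piecewise linear homogeneous functions. Vondr\'ak \cite{V} derives oracle lower bounds from broken symmetry, and planted parities are a familiar source of statistical lower bounds \cite{FPV}.

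Theorem \ref{thm:affine} ends with the classical argument of hiding a narrow well \cite{NY}. The work lies in building the well from an arbitrary cone. With coefficients of both signs, any non-polynomial function of one variable generates all continuous functions \cite{LLPS}, and we borrow an integral representation from that literature \cite{SM}. Here the coefficients must be nonnegative, and the result must have polynomial size.

\subsection{Notation}

We write $Q_d=[-1,1]^d$, or just $Q$, and $\B$ for the Euclidean unit ball. The Euclidean norm is $|x|$. For $s\in\{\pm1\}^k$, let $\chi(s)=s_1\cdots s_k$.

A function has \emph{order $k$} if it is a sum of functions of at most $k$ variables each. A class has \emph{bounded order} if one $k$ works for all its members. A class is \emph{convex} or \emph{submodular} if all its members are. It is \emph{monotone} if all its members are nondecreasing in every variable, or all are nonincreasing in every variable. A smooth function is submodular exactly when $\partial_i\partial_jf\le0$ for all $i\ne j$ \cite{Bach}.

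For compact $P\subseteq\reals^m$, let $\cone(P)$ be the set of uniform limits on $P$ of finite nonnegative combinations of members of $\cC_m$. A \emph{smoothing} of $f$ is its convolution $\hat f$ with a smooth, compactly supported probability density. Every continuous $f$ is a locally uniform limit of its smoothings.

\section{Hiding the optimum behind switches}\label{sec:hide}

A \emph{switch} consists of a compact convex set $P\subseteq\reals^m$, a permutation $\sigma$ of the coordinates with $\sigma^2=\mathrm{id}$ and $\sigma P=P$, and a function $G\in\cone(P)$ that has exactly two minimizers on $P$, of the form $p$ and $\sigma p$. For $y\in\reals^m$ write $y^{+1}=y$ and $y^{-1}=\sigma y$. A \emph{$k$-coupling} for the switch is a member $\Phi\in\cC_{mk}$ with
$$\sum_{s\in\{\pm1\}^k}\chi(s)\,\Phi(p^{s_1},\dots,p^{s_k})\ne0 .$$

\begin{lemma}\label{lem:plant}
Suppose $\cC$ has a switch with a $k$-coupling. Then there are positive constants $\eps,\eta,L,R$ with the following property. Let $\ell\ge1$ and $d=mk\ell$, let
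$$P^{k\ell}\subseteq S\subseteq P^{k\ell}+\eta Q,$$
and let $n\le\eps\ell^k$. Then $S\subseteq RQ$, and every algorithm has expected regret at least $\eps n$ on some sequence of $L$-regular members of $\cC_d$.
\end{lemma}

\begin{proof}
We first choose finitely many members, none depending on $\ell$. For $y=(y_1,\dots,y_k)\in(\reals^m)^k$, let $\Phi_s(y)=\Phi(y_1^{s_1},\dots,y_k^{s_k})$. This is a member by (\ref{eq:rename}). Put
$$\bar\Phi=2^{-k}\sum_s\Phi_s,\qquad\Psi=2^{-k}\sum_s\chi(s)\Phi_s .$$
Call the points $(p^{\tau_1},\dots,p^{\tau_k})$, for $\tau\in\{\pm1\}^k$, \emph{corners}. The function $\bar\Phi$ has the same value at all corners. At corner $\tau$ the function $\Psi$ equals $\chi(\tau)\psi$, where $\psi\ne0$. Replacing $\Phi$ by $\Phi_{(-1,1,\dots,1)}$ if necessary, we may assume $\psi>0$.

The function $\bar G(y)=\sum_iG(y_i)$ is in $\cone(P^k)$, and its minimizers are exactly the corners. On a neighborhood of the corners, $\bar\Phi$ is at least its corner value minus $\psi/8$. On the rest of $P^k$, $\bar G$ exceeds its minimum by a positive constant. So for large $M$, the function $\bar\Phi+M\bar G$ is nowhere on $P^k$ more than $\psi/8$ below its corner value. Choose members $h_j$ and weights $a_j\ge0$ so that the finite sum $\sum a_jh_j$ is within $\psi/16$ of $M\bar G$ on $P^k$. Let $W=\bar\Phi+\sum a_jh_j$ and $w=\min_{P^k}W$. For a small enough $\eta\in(0,1]$,
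\begin{equation}\label{eq:W}
W\le w+\psi/4\ \text{ at the corners},\qquad W\ge w-\psi/8\ \text{ on }P^k+\eta Q .
\end{equation}
Let $A=1+\sum a_j$. Choose $R$ with $P+Q\subseteq RQ$. Choose $L$ so that $h_j+\xi$ and $\Phi_s+\xi$ are $L$-regular whenever $|\xi|\le1$.

Next we describe the adversary. Split $x\in\reals^d$ into blocks $x_{ij}\in\reals^m$, with $i\le k$ and $j\le\ell$. The secret is a uniformly random $\theta\in\{\pm1\}^{k\times\ell}$. For $T\in\{1,\dots,\ell\}^k$ write
$$x_T=(x_{1T_1},\dots,x_{kT_k}),\qquad\theta_T=\theta_{1T_1}\cdots\theta_{kT_k}.$$
The costs are drawn independently given $\theta$. To draw one, pick $T$ uniformly and pick $\xi$ uniformly from $[-1,1]$. Then set $c(x)=g(x_T)+\xi$, where
$$g=h_j\ \text{ with probability }\frac{a_j}{A},\qquad
g=\Phi_s\ \text{ with probability }\frac{1-\theta_T\chi(s)/2}{2^kA}.$$
The same recipe makes sense for $\theta=0$, which we use as a reference. The mean cost is
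\begin{equation}\label{eq:mean}
f_\theta(x)=\frac1{A\ell^k}\sum_T\Big(W(x_T)-\tfrac12\theta_T\Psi(x_T)\Big).
\end{equation}
Let $x^\theta\in S$ have blocks $p^{\theta_{ij}}$. Each $x^\theta_T$ is a corner, and $\Psi(x^\theta_T)=\theta_T\psi$. By (\ref{eq:W}), $f_\theta(x^\theta)\le(w-\psi/4)/A$. With $\gamma=\psi/(8A)$ we therefore have
\begin{equation}\label{eq:gap}
f_0(x)-f_\theta(x^\theta)\ge\gamma\qquad\text{for all }x\in S .
\end{equation}

Now we bound the information in one evaluation. Fix $x\in S$, and let $q_\theta$ be the density of $c(x)$. It vanishes outside $[-L,L]$. Let $q_{0,T}\le1/2$ be the density of $c(x)$ given $T$ when $\theta=0$. Then
$$q_0=\ell^{-k}\sum_Tq_{0,T},\qquad q_\theta=q_0+\ell^{-k}\sum_T\theta_Te_T,$$
where $e_T$ does not depend on $\theta$ and $|e_T|\le q_{0,T}/2$. In particular $q_\theta\ge q_0/2$. The random signs $\theta_T$ are orthonormal, so
$$\E_\theta(q_\theta-q_0)^2=\ell^{-2k}\sum_Te_T^2\le\frac{q_0}{8\ell^k}.$$
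Bounding relative entropy by the chi-square divergence gives
\begin{equation}\label{eq:kl}
\E_\theta\KL(q_0\|q_\theta)\le\E_\theta\int\frac{2(q_\theta-q_0)^2}{q_0}\le\frac{L}{2\ell^k}.
\end{equation}

Let $\cP_\theta$ be the law of the algorithm's plays and observations. By the chain rule, $\KL(\cP_0\|\cP_\theta)$ is a sum of $n$ such divergences, taken at points $x_t$ drawn under $\cP_0$. These points do not depend on $\theta$. Hence $\E_\theta\KL(\cP_0\|\cP_\theta)\le nL/(2\ell^k)$. By Pinsker's inequality, the average total variation distance between $\cP_0$ and $\cP_\theta$ is at most $\sqrt{nL/(4\ell^k)}$.

Given $\theta$, the cost $c_t$ is independent of $x_t$. So the expected regret is at least the expectation of $\sum_t\big(f_\theta(x_t)-f_\theta(x^\theta)\big)$ under $\cP_\theta$. Passing to $\cP_0$ changes this by at most $2Ln$ times the total variation distance. Under $\cP_0$, averaging over $\theta$ turns $f_\theta(x_t)$ into $f_0(x_t)$. By (\ref{eq:gap}), the average regret is at least
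$$n\Big(\gamma-\sqrt{L^3n/\ell^k}\Big).$$
This is at least $\gamma n/2$ when $n\le\gamma^2\ell^k/(4L^3)$. Some fixed sequence of costs is at least as bad as the average.
\end{proof}

If $\cC$ is closed under averaging, then $f_\theta$ is itself a member, and the lemma also holds in the stochastic setting. There the cost is always $f_\theta$, and its value is observed with standard Gaussian noise. For continuously differentiable members we may even reveal the gradient, with standard Gaussian noise in each coordinate. By (\ref{eq:mean}), the left side of (\ref{eq:kl}) becomes
$$\frac{1}{8A^2\ell^{2k}}\sum_T\big(\Psi(x_T)^2+|\nabla\Psi(x_T)|^2\big)=O(\ell^{-k}),$$
and the rest of the proof is unchanged.

\section{Relaxed Gradient Descent}

Fix $\cC$, $S$ and $L$. A \emph{relaxation} of dimension $D$ and error $\eps$ is a convex body $Z\subseteq\reals^D$, together with a distribution $\mu_z$ on $S$ for each $z\in Z$ and a point $z(x)\in Z$ for each $x\in S$. We require that, for every $L$-regular $c\in\cC_d$, the function
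$$\tilde c(z)=\E_{x\sim\mu_z}[c(x)]$$
is convex and satisfies $\tilde c(z(x))\le c(x)+\eps L$. By John's theorem we may change coordinates so that $\B\subseteq Z\subseteq D\B$. Figure \ref{fig:alg} shows the algorithm of \cite{FKM} run on $Z$.

\begin{figure}[h]
\hrule\medskip
$\mathrm{RelaxedBGD}(\alpha,\delta,\nu)$
\begin{itemize}\itemsep1pt
\item Start from $y_1=0$.
\item In round $t$:
\begin{itemize}\itemsep1pt
\item draw $u_t$ from the unit sphere of $\reals^D$ and let $z_t=y_t+\delta u_t$;
\item draw $x_t$ from $\mu_{z_t}$, play it, and observe $c_t(x_t)$;
\item let $y_{t+1}$ be the point of $(1-\alpha)Z$ nearest to $y_t-\nu c_t(x_t)u_t$.
\end{itemize}
\end{itemize}
\hrule
\caption{One-point gradient descent on a relaxation}\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:bgd}
With the parameters of \cite[Theorem 1]{FKM}, the algorithm in Figure \ref{fig:alg} has expected regret $O(DLn^{5/6})+\eps Ln$.
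\end{lemma}

\begin{proof}
If $n\le(2D)^6$, any algorithm meets the bound. Otherwise Theorem 1 of \cite{FKM} gives expected regret $O(DLn^{5/6})$ for convex functions $\tilde c_t\colon Z\to[-L,L]$, when $\tilde c_t(z_t)$ is observed. The observation enters that proof only through Lemma 2 of \cite{FKM}, which uses the conditional mean of the step and a bound on its length. Our observation $c_t(x_t)$ lies in $[-L,L]$ and has conditional mean $\tilde c_t(z_t)$, so neither changes. Finally, $\E[c_t(x_t)]=\E[\tilde c_t(z_t)]$, and comparing with $z(x)$ in place of $x$ costs at most $\eps Ln$.
\end{proof}

\subsection{Classification and analysis}

Two observations prepare for the main theorems.

\begin{observation}\label{obs:relax}
The algorithm in Figure \ref{fig:alg} achieves (\ref{eq:tract}) for convex classes and classes of bounded order. On cubes it also does so for submodular and monotone classes.
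\end{observation}

\begin{proof}
For a convex class take $Z=S$. For a monotone class let every $\mu_z$ be the point mass at the appropriate vertex of $Q$.

Suppose the class has order $k$. Let $0<h\le1$ and $\Gamma=S\cap2hr\mathbb{Z}^d$. For $x\in S$, the set $(1-h)x+hS\subseteq S$ contains a cube of side $2hr$. So it contains a point of $\Gamma$, and that point is within $2hR$ of $x$ in the maximum norm. Give each point of $\Gamma$ the vector of indicators recording which values it takes on each set of $\min(k,d)$ coordinates. This vector has length at most $(2dR/(hr))^k$, and on $\Gamma$ every cost is a linear function of it. Let $Z$ be the convex hull of these vectors, viewed inside its affine hull. Let $\mu_z$ be a distribution on $\Gamma$ whose mean vector is $z$. Then $\tilde c$ is affine and the error is $2hR$. Lemma \ref{lem:bgd} with $h=n^{-1/(6k+6)}$ gives regret $O\big(L(2dR/r)^kn^{1-1/(6k+6)}\big)$.

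Suppose the class is submodular and $S=Q$. Let
$$Z=\{z\in\reals^{d\times M}:1\ge z_{i1}\ge\dots\ge z_{iM}\ge0\text{ for all }i\}.$$
To sample from $\mu_z$, draw one uniform $U\in(0,1)$ and set $x_i=-1+\frac2M\,\#\{j:z_{ij}>U\}$. For submodular $c$, this distribution minimizes $\E[c]$ among all distributions on the grid with the same marginals \cite[Propositions 2 and 4]{Bach}. The marginals are affine in $z$, so $\tilde c$ is convex. Every grid point is some $\mu_z$, so the error is $1/M$. Taking $M=\lceil n^{1/12}\rceil$ gives regret $O(dLn^{11/12})$.
\end{proof}

\begin{observation}\label{obs:diff}
If $\cC$ does not have bounded order, then for every $k$ there are a member $g$, a point $b$ and a number $0<h\le1$ with
$$\sum_{s\in\{\pm1\}^k}\chi(s)\,g\big(b+h(s_1,\dots,s_k,0,\dots,0)\big)\ne0 .$$
\end{observation}

\begin{proof}
Take a member $g$ that does not have order $k-1$. Let $E_i$ be the operator that sets variable $i$ to zero. Then
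$$g=\sum_I\ \prod_{i\in I}(1-E_i)\prod_{i\notin I}E_i\ g,$$
and the term for $I$ depends only on the variables in $I$. So some term with $|I|\ge k$ is nonzero. It follows that the alternating sum of $g$ over the vertices of some $k$-dimensional axis-parallel box is nonzero. By continuity we may take the sides of the box to be rational. Tile it by equal cubes of side at most $2$. Alternating sums add over the tiles, so one tile has a nonzero sum. Rename its variables to come first.
\end{proof}

\begin{theorem}\label{thm:convex}
For every class $\cC$, the following are equivalent.
\begin{enumerate}\itemsep0pt
\item[(i)] $\cC$ is tractable.
\item[(ii)] $\cC$ is convex or has bounded order.
\item[(iii)] The algorithm in Figure \ref{fig:alg}, on suitable relaxations, achieves (\ref{eq:tract}) for some $a$.
\end{enumerate}
\end{theorem}

\begin{proof}
Observation \ref{obs:relax} shows that (ii) implies (iii), which implies (i). Suppose (ii) fails, and fix $k$.

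Let $f$ be a non-convex member. On some segment it rises above its chord. Pass to a component of the open set where it does so. This gives $x_0$ and $v\ne0$ such that $t\mapsto f(x_0+tv)$ is strictly above its chord on $(-1,1)$. Hence
\begin{equation}\label{eq:chord}
f(x_0+tv)+f(x_0-tv)>f(x_0+v)+f(x_0-v)\qquad\text{for }|t|<1 .
\end{equation}
Take $g,b,h$ from Observation \ref{obs:diff}. Let $u=h(1,\dots,1,0,\dots,0)$, with $k$ ones, and define the segment
$$P=\big\{(x_0+tv,\ x_0-tv,\ b+tu,\ b-tu):|t|\le1\big\}.$$
Let $\sigma$ exchange the first part with the second and the third with the fourth. On $P$ it sends $t$ to $-t$. Let $G$ be $f$ of the first part plus $f$ of the second. By (\ref{eq:chord}) this is a switch, with $p$ the point $t=1$.

Define $\Phi(y_1,\dots,y_k)$ by evaluating $g$ as follows. For $i\le k$, its $i$th argument is the $i$th coordinate of the third part of $y_i$. Its other arguments are the corresponding coordinates of the third part of $y_1$. Then $\Phi$ is a member, and $\Phi(p^{s_1},\dots,p^{s_k})=g(b+h(s,0))$. So $\Phi$ is a $k$-coupling.

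Apply Lemma \ref{lem:plant} with $S=P^{k\ell}+\eta Q$, $r=\eta$ and $n=\lfloor\eps\ell^k\rfloor$. If (\ref{eq:tract}) held, we would have
$$\eps\le aL\,(mk\ell R/\eta)^a\,\lfloor\eps\ell^k\rfloor^{-1/a}$$
for all large $\ell$. This is false once $k>a^2$.
\end{proof}

We turn to the cube. Call a class \emph{local} if it is also closed under two more operations: fixing a variable to a constant, and replacing $f(x)$ by $f(b+hx)$, for any point $b$ and any $0<h\le1$. The second operation is the one behind the smoothing and shrinking steps of \cite{FKM}.

\begin{theorem}\label{thm:cube}
A local class is tractable on cubes if and only if it is convex, submodular or monotone, or has bounded order. When it is, the algorithm in Figure \ref{fig:alg} achieves (\ref{eq:tract}) on cubes.
\end{theorem}

\begin{proof}
One direction is Observation \ref{obs:relax}. Suppose $\cC$ has none of the four properties. We build a switch whose set $P$ is a cube.

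Write $K_m=\cone(Q_m)$. These are closed convex cones, they are preserved by renaming variables, and they contain the constants. Let $\hat f$ be a smoothing of a member and let $I$ be a set of its variables. For $0<h\le1$, the function
\begin{equation}\label{eq:zoom}
y\mapsto\hat f\Big(b+h\sum_{i\in I}y_ie_i\Big)
\end{equation}
is an average of members, because the class is local. So it lies in $K_{|I|}$. Convexity, submodularity and each kind of monotonicity are preserved by limits. If a member lacks one of them, then so does one of its smoothings.

\smallskip\noindent\emph{Linear and quadratic functions.}
The class is not monotone. So some smoothing has a positive partial derivative at some point, and some smoothing has a negative one. Subtract $\hat f(b)$ from (\ref{eq:zoom}), divide by $h$, and let $h\to0$. This puts both $t$ and $-t$ in $K_1$, and hence all affine functions in $K_m$. We may now subtract the whole affine part of (\ref{eq:zoom}) and divide by $h^2$. Thus
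\begin{equation}\label{eq:hess}
y^\top Hy\in K_m\quad\text{for every $m\times m$ principal submatrix $H$ of any }\nabla^2\hat f(b).
\end{equation}

\smallskip\noindent\emph{A function with two minimizers.}
We claim that there are $m$, $J\in K_m$, $\kappa>0$ and $v\in Q_m$ with $v_1=1$, such that the minimizers of $J$ on $Q_m$ are exactly $\pm v$, and
\begin{equation}\label{eq:J}
J(y)-J(v)\ge\kappa(1-y_1^2)\qquad\text{on }Q_m .
\end{equation}
The class is not convex, so some $H$ in (\ref{eq:hess}) is not positive semidefinite. Take one of the smallest size $m$. Its proper principal submatrices are positive semidefinite. By interlacing, it has exactly one negative eigenvalue $-\lambda$, and this eigenvalue is simple.

Suppose first that $m=1$ or $t^2\in K_1$. Scale the eigenvector $v$ and rename variables so that $v_1=1=\max_i|v_i|$. Let
$$J(y)=y^\top Hy+\lambda\sum_{i\ge2}y_i^2=y^\top(H+\lambda\,\mathrm{Id})y-\lambda y_1^2 .$$
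The first expression shows that $J\in K_m$. In the second, $H+\lambda\,\mathrm{Id}$ is positive semidefinite and its kernel is spanned by $v$. This proves the claim with $\kappa=\lambda$.

Otherwise $m\ge2$ and $t^2\notin K_1$. The diagonal entries of $H$ are nonnegative by minimality, and none is positive by (\ref{eq:hess}). So the diagonal is zero, and minimality forces $m=2$. Then $J(y)=y^\top Hy=2H_{12}y_1y_2$ satisfies the claim, with $v=(1,-\operatorname{sign}H_{12})$ and $\kappa=|H_{12}|$.

\smallskip\noindent\emph{Forcing two copies to disagree.}
We cannot negate variables, so $J$ is not yet a switch. The class is not submodular, so some Hessian has a positive off-diagonal entry. Add the corresponding $2\times2$ form in (\ref{eq:hess}) to its copy with the variables exchanged. This gives $\alpha(s^2+t^2)+\beta st\in K_2$ with $\beta>0$. On $Q_{2m}$ let
$$G(y,z)=\Big(1+\frac{|\alpha|}{\kappa}\Big)\big(J(y)+J(z)-2J(v)\big)+\alpha(y_1^2+z_1^2-2)+\beta(1+y_1z_1).$$
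Then $G\in K_{2m}$. By (\ref{eq:J}),
$$G(y,z)\ge\big(J(y)-J(v)\big)+\big(J(z)-J(v)\big)+\beta(1+y_1z_1).$$
The three terms on the right are nonnegative. They vanish together only at $p=(v,-v)$ and at $(-v,v)$, and $G$ is zero at both points. So $G$ is a switch, with $\sigma$ exchanging $y$ and $z$.

\smallskip
The first coordinate of $p^{s}$ is $s$. Given $k$, take $g,b,h$ from Observation \ref{obs:diff}, and let $\Phi$ be $g(b+h(t_1,\dots,t_k,0,\dots,0))$, where $t_i$ is the first coordinate of the $i$th block. This is a member because the class is local, and it is a $k$-coupling. Lemma \ref{lem:plant} applies with $S=P^{k\ell}=Q_d$. As before, it contradicts (\ref{eq:tract}) when $k>a^2$.
\end{proof}

\subsection{Reshaping}\label{sec:reshape}

The analysis in \cite{FKM} ends by changing coordinates, which is allowed because convexity does not depend on them. For classes with that freedom the classification becomes sharper. We use the standard fact that a continuous function which is a polynomial of degree at most $k$ on every line is itself such a polynomial.

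\begin{corollary}\label{cor:rot}
Suppose $\cC$ is closed under orthogonal changes of variables. Then it is tractable if and only if it is convex or consists of polynomials of bounded degree. In that case some algorithm has regret $\tilde O(L\,\mathrm{poly}(d)\sqrt n)$.
\end{corollary}

\begin{proof}
Suppose $\cC$ has order $k$. Let $f\in\cC_m$ and let $w\in\reals^m$ be a unit vector. Add $k$ unused variables. The space $\reals w\oplus\reals^k$ has an orthonormal basis all of whose $k+1$ vectors project to $w/\sqrt{k+1}$ in $\reals^m$. In coordinates extending this basis, $f$ still has order $k$, so its mixed differences along these $k+1$ vectors vanish. These are the differences of order $k+1$ of $f$ along $w$. So $f$ is a polynomial of degree at most $k$. The first statement now follows from Theorem \ref{thm:convex}.

For polynomials of degree $k$, the convex hull of the vectors of monomials of points of $S$ is a relaxation with no error and with $D\le(d+1)^k$. By \cite[Theorem 1]{BJLR}, convex costs with values in $[0,1]$ on a convex body in $\reals^D$, observed with centered subgaussian noise, admit regret $\tilde O(D^{3/2}\sqrt n)$. This covers both cases.
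\end{proof}

Applied to the functions $-\phi(w\cdot x+b)$ plus constants, this proves the claim about the advertiser in the introduction.

Call a class an \emph{affine cone} if it is closed under sums, positive multiples, and composition with every affine map $\reals^d\to\reals^m$. Let $\cK_d$ be the closure of $\cC_d$ under locally uniform convergence. These closures admit the same operations, and they contain the smoothings of their elements. The next lemma shows that, however wildly the members grow, $\cK_1$ contains a function that we can compute with.

\begin{lemma}\label{lem:three}
Let $\cC$ be an affine cone that does not consist of polynomials of bounded degree. Then $\cK_1$ contains $e^t$, or $-e^t$, or a smooth non-polynomial $\phi$ such that $\phi$ and $\phi'$ have polynomial growth.
\end{lemma}

\begin{proof}
Suppose $\cK_1$ contains neither exponential. By the Hahn--Banach theorem there are two compactly supported signed measures that are nonnegative on $\cK_1$ and give $e^t$ integrals of strictly opposite signs. Smoothing a measure preserves both properties, so we may assume they have smooth densities. Next, $(1-t/p)^{-p}\to e^t$ locally uniformly as $p\to\infty$. Fix a large integer $p$ and substitute $t=py$. We obtain two smooth functions $\nu$, supported in $(-\frac12,\frac12)$, such that
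$$\int\phi\,\nu\ge0\ \text{ for all }\phi\in\cK_1,$$
and such that $m=\int(1-y)^{-p}\nu(y)\,dy$ is positive for one and negative for the other.

Let $\phi\in\cK_1$. For each $u$, the function $y\mapsto\phi(1-u(1-y))$ is in $\cK_1$. Substituting $t=1-u(1-y)$ for $u$, we get
$$0\le\int_0^1u^{p-1}\!\int\phi\big(1-u(1-y)\big)\nu(y)\,dy\,du=\int_{-1/2}^1\phi(t)V(t)\,dt,$$
where
$$V(t)=(1-t)^{p-1}\int_{-1/2}^t(1-y)^{-p}\nu(y)\,dy .$$
The function $V$ is smooth, vanishes near $-\frac12$, and equals $m(1-t)^{p-1}$ for $t\ge\frac12$. Let $\Phi$ be any $p$-fold antiderivative of $\phi$. Integrating by parts $p$ times gives
$$0\le(p-1)!\,m\,\Phi(1)+(-1)^p\int_{-1/2}^{1/2}\Phi\,V^{(p)} .$$
We have this for both signs of $m$. So $|\Phi(1)|\le2^\kappa\max_{|t|\le1/2}|\Phi(t)|$, for an integer $\kappa\ge0$ that does not depend on $\phi$.

Apply this to $t\mapsto\phi(at)$, whose antiderivative is $a^{-p}\Phi(at)$. For every real $a\ne0$,
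$$|\Phi(a)|\le2^\kappa\max_{|t|\le|a|/2}|\Phi(t)| .$$
Iterating, $\Phi(t)=O((1+|t|)^\kappa)$. A smoothing $\phi*\rho$ equals $\Phi*\rho^{(p)}$, so it and its derivative are also $O((1+|t|)^\kappa)$.

If all these smoothings were polynomials, they would have degree at most $\kappa$. The same would then hold for their limits, which include the restriction of every member to every line. That contradicts the hypothesis. So one of the smoothings is the function we want.
\end{proof}

We use this function to dig a narrow well at an arbitrary point of the sphere, in a background that does not reveal the point.

\begin{lemma}\label{lem:well}
Let $\cC$ be an affine cone that is not convex and does not consist of polynomials of bounded degree. There are constants $q,A\ge1$ with the following property. For all integers $d,\lambda\ge2$ there is a continuous $F\ge0$ on $\B$, and for each unit vector $\theta$ there is a member $F_\theta\in\cC_d$, such that $F_\theta(\theta)\le-1$ and, on $\B$,
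$$|F_\theta|\le(d\lambda)^q,\qquad|F_\theta-F|\le A,\qquad
|F_\theta(x)-F(x)|\le e^{-d\lambda}\ \text{ if }|x-\theta|\ge\tfrac1{2\lambda}.$$
\end{lemma}

\begin{proof}
Constants in this proof depend only on $\cC$. Restricting a non-convex member to a suitable line and smoothing gives a smooth non-convex element of $\cK_1$. Zoom in on it as in the proof of Theorem \ref{thm:cube}, and use the reflection $t\mapsto-t$. This puts $\pm t$, and then $-t^2$, in $\cK_1$. So $-|x|^2\in\cK_d$.

Let $\Lambda=(d\lambda)^j$ for a large constant $j$. We will find a radial function $F_0$, not depending on $\theta$, whose value and gradient on $\B$ are bounded by some $M\le\Lambda^{O(1)}$. We will also find functions $b_\theta$ with $F_0+b_\theta\in\cK_d$ and, on $\B$,
\begin{equation}\label{eq:bump}
b_\theta(\theta)\le-2,\qquad b_\theta=O(1),\qquad|b_\theta(x)|\le\tfrac12e^{-d\lambda}\ \text{ if }|x-\theta|\ge\tfrac1{2\lambda}.
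\end{equation}
This is enough. Let $F$ be $F_0-M|x|^2$ plus the constant that makes it zero on the unit sphere. Then $F(x)\ge-M(1-|x|)+M(1-|x|^2)\ge0$ on $\B$. Since $F+b_\theta\in\cK_d$, we may take for $F_\theta$ any member within $\frac12e^{-d\lambda}$ of it on $\B$.

There are three cases, by Lemma \ref{lem:three}. Let $w$ be a standard Gaussian vector in $\reals^d$.

\smallskip\noindent\emph{Case 1: $-e^t\in\cK_1$.}
Take $F_0=0$ and $b_\theta(x)=-2e^{\Lambda^2(\theta\cdot x-1)}$. On $\B$ we have $\theta\cdot x-1\le-|x-\theta|^2/2$, which gives (\ref{eq:bump}).

\smallskip\noindent\emph{Case 2: $e^t\in\cK_1$.}
Take
$$F_0(x)=4e^{-\Lambda^2/2}\E\big[e^{\Lambda w\cdot x}\big]=4e^{\Lambda^2(|x|^2-1)/2}.$$
Delete from the expectation those $w$ with $|w-\Lambda\theta|\le\Lambda/(4\lambda)$. What remains is still in $\cK_d$. Completing the square shows that it equals $F_0+b_\theta$, where
$$b_\theta(x)=-F_0(x)\Pr\big[\,|w+\Lambda(x-\theta)|\le\Lambda/(4\lambda)\,\big].$$
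If $|x-\theta|\ge1/(2\lambda)$, this event implies $|w|\ge\Lambda/(4\lambda)$. If $x=\theta$, its complement does. Since $\Pr[|w|\ge\Lambda/(4\lambda)]\le2^{d/2}e^{-\Lambda^2/(64\lambda^2)}$, we get (\ref{eq:bump}).

\smallskip\noindent\emph{Case 3: $\phi\in\cK_1$ is smooth and not a polynomial, and $\phi,\phi'=O((1+|t|)^\kappa)$.}
The Fourier transform of $\phi$ is a tempered distribution that is not supported at the origin. So there is a Schwartz function $\zeta$ with $\int\phi\zeta\ne0$ whose Fourier transform has compact support avoiding the origin. Taking its real or imaginary part and rescaling, we may assume that $\zeta$ is real and $\int\phi\zeta=-2$. For $\rho\ge0$ let
$$\beta(\rho)=\E\int\phi(\rho w_1+s)\zeta(s)\,ds .$$
This is the integral of $\phi$ against the convolution of $\zeta$ with a Gaussian of variance $\rho^2$. The convolution multiplies the Fourier transform of $\zeta$ by $e^{-\rho^2\omega^2/2}$, and $|\omega|$ is bounded away from zero on its support. So each Schwartz seminorm of the convolution is $O(e^{-c\rho^2})$, for some $c>0$. Hence $\beta(\rho)=O(e^{-c\rho^2})$, while $\beta(0)=-2$. It follows that (\ref{eq:bump}) holds for
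$$b_\theta(x)=\beta(\Lambda|x-\theta|)=\E\int\phi(\Lambda w\cdot x+s)\,\zeta(s+\Lambda w\cdot\theta)\,ds .$$

The weights in this integral have both signs. But $\zeta$ decays rapidly, so for a constant $C$ and every $\theta$,
$$|\zeta(s+\Lambda w\cdot\theta)|\le m(w,s):=C(1+\Lambda|w|)^{\kappa+2}(1+|s|)^{-\kappa-2}.$$
Take $F_0(x)=\E\int\phi(\Lambda w\cdot x+s)\,m(w,s)\,ds$. This is radial. Its value and gradient on $\B$ are $O\big(\E(1+\Lambda|w|)^{2\kappa+3}\big)\le\Lambda^{O(1)}$. The sum $F_0+b_\theta$ is a locally uniformly convergent integral of affine images of $\phi$ with nonnegative weights. So it lies in $\cK_d$.
\end{proof}

As in the main theorem of \cite{FKM}, the costs in our last result are normalized only by a bound on their values.

\begin{theorem}\label{thm:affine}
Let $\cC$ be an affine cone that is not convex and does not consist of polynomials of bounded degree. There are $q,c>0$ such that the following hold for all $d\ge2$ and $n\ge1$. The feasible set is $\B$, and the cost is one fixed $f\in\cC_d$ with $|f|\le1$ on $\B$.
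\begin{enumerate}
\item Offline: Suppose each evaluation may be wrong by at most $e^{-d}$. For every algorithm making $n$ evaluations there is an $f$ on which, with probability at least $1-(n+1)2^{1-d}$, it fails to output a point within $\frac12(2d)^{-q}$ of the minimum value.
\item Stochastic: Suppose each evaluation has independent standard Gaussian noise. For every algorithm there is an $f$ with
$$\E\bigg[\sum_{t=1}^nf(x_t)\bigg]-n\min_{x\in\B}f(x)\ge c\,d^{-q}\,n^{1-\frac q{2q+d-1}} .$$
\end{enumerate}
\end{theorem}

\begin{proof}
Take $q$ and $A$ from Lemma \ref{lem:well}. There are $N=\lambda^{d-1}$ unit vectors $\theta_j$ at pairwise distance at least $1/\lambda$. Indeed, by volume a maximal $1/\lambda$-separated subset of the unit ball of $\reals^{d-1}$ has at least that many points, and we can lift them to a hemisphere. The open balls $U_j$ of radius $1/(2\lambda)$ around the $\theta_j$ are disjoint. Outside $U_j$, the function $F_{\theta_j}$ exceeds its minimum by more than $1/2$.

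For the first part, take $\lambda=2$ and $f=(2d)^{-q}F_{\theta_j}$, with $j$ uniformly random. Answer each query outside $U_j$ with the value of $(2d)^{-q}F$. Fix the algorithm's randomness, and consider the run in which all queries are answered that way. Its queries and output meet at most $n+1$ of the $2^{d-1}$ balls. For every other $j$ the true run is the same, and it fails.

For the second part, take
$$\lambda=4\big\lceil n^{1/(2q+d-1)}\big\rceil,\qquad\eps=\frac{(d\lambda)^{-q}}{2\sqrt{A^2+1}} .$$
Then $N\ge4$, $e^{-d\lambda}\le1/N$, and $n\eps^2(A^2+1)\le N/4$. Let $\cP_0$ and $\cP_j$ be the laws of the run on $\eps F$ and on $\eps F_{\theta_j}$. Let $n_j$ count the rounds played in $U_j$. By the chain rule and Lemma \ref{lem:well},
$$\frac1N\sum_j\KL(\cP_0\|\cP_j)\le\frac{\eps^2}{2N}\sum_j\Big(A^2\E_{\cP_0}[n_j]+\frac n{N^2}\Big)\le\frac{n\eps^2(A^2+1)}{2N}\le\frac18 .$$
By Pinsker's inequality the average total variation distance is at most $1/4$. So for some $j$ we have $\E_{\cP_j}[n_j]\le n/N+n/4\le n/2$. The expected regret on $\eps F_{\theta_j}$ is then at least $\eps n/4$. Since $\lambda\le8n^{1/(2q+d-1)}$, this is the stated bound.
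\end{proof}

\subsection{Conclusions}

We have listed the classes of costs that can be optimized from one value per round with regret polynomial in the dimension. Each is convex after a change of representation, so one-point gradient descent handles all of them. Among classes that do not depend on the choice of axes, only convex functions and polynomials of bounded degree remain. For such classes any polynomial rate implies the rate $\sqrt n$, up to logarithms.

Some closure assumptions are needed. Adding constants is what makes exact feedback behave like noisy feedback. Without it, in a countable family of analytic functions, one evaluation at a random point would identify the cost. Zooming is needed in Theorem \ref{thm:cube}. The functions $f(x_1^3,\dots,x_d^3)$ with $f$ convex are tractable on cubes by a change of variables, yet they have none of the four properties.

Several questions are left open. We do not know the full list on cubes when zooming is dropped, or whether gradient descent on a relaxation is still universal there. Other fixed feasible sets have their own lists. On the simplex, for instance, concave costs are easy because only the vertices matter. Finally, we have ignored running time. The relaxation for bounded order has polynomial dimension, but projecting onto it can be hard, and it would be interesting to find the corresponding list for efficient algorithms.

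\end{document}
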